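# The Standing Bias That No Correction Removes in Method-of-Moments Label Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Method-of-moments label models estimate the accuracies of $m$ sources from their agreement rates, and unmodeled dependencies bias these estimates. Chen et al. (2021) bound this standing bias by $O(d/m)$ when there are $d$ disjoint dependent pairs, and remove it with a median. We ask how much bias survives the best possible correction when the dependency graph is arbitrary. We keep their Ising model with nonnegative parameters, allow dependencies of any number and strength, and assume that each source is coupled to the label with strength at least $\gamma$. The minimax standing bias is of order
$$\min\Big\{m,\ \frac{\log(2+m\gamma^2)}{\gamma(1+m\gamma^2)}\Big\},$$
so it rises, plateaus and then falls as sources are added. As $\gamma\to0$ and $m\gamma^2\to\infty$, it is asymptotic to $\log(m\gamma^2)/(32e\,m\gamma^3)$. When accuracies are bounded away from one, we also show that labels remove only an $O(1/m)$ fraction of the cost of misspecification. In that case, on every graph, a labeled point is worth $1+o(1)$ unlabeled points for sample sizes $1\ll n\ll m^2$.

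## 1 Introduction

A practitioner with several noisy labeling sources can measure their accuracies against hand labels, or infer them from how often the sources agree. The second option is cheap, but it can mistake shared errors for correctness. More unlabeled data does not fix this. How much of the resulting error can a better estimator remove?

Chen, Cohen-Wang, Mussmann, Sala and Ré (2021) call this error the *standing bias* and use it to price labels. In their model, each source depends on at most one other. They bound the standing bias of the triplet estimator by $O(d/m)$, and show that a median over triplets eliminates it. The median works because most triplets are conditionally independent. Once the dependency graph is connected, no triplet is.

We determine what the best correction achieves on arbitrary graphs. Our starting point is an assumption that Chen et al. adopt for ease of presentation: all canonical parameters are nonnegative. Under this assumption, dependence limits itself. Sources that copy one another also pool their couplings to the label, so a large, tightly dependent group is rarely wrong.

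Our main result (Theorem 1) gives the minimax standing bias over all functions of the agreement rates. We find its order for all $m$ and $\gamma$, and its exact leading constant for many weak sources. The worst case is not uniform dependence. It consists of a large crowd of weak sources and a small group of sources that almost always agree with each other. Agreement rates cannot tell whether the group is flawless and the crowd slightly dependent, or the crowd independent and the group occasionally wrong in unison.

We then turn to the estimators used in practice. With accuracies bounded away from one, the mean and the median of triplets have standing bias $O(1/m)$ on every graph, which is optimal. This bias is also at most $O(1/m)$ times the inference bias, which is incurred with or without labels (Theorem 2). Finally, we show that dependencies begin to raise the value of a label only at sample sizes of order $m^2$ (Theorem 3).

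## 2 Related Work

**Method-of-Moments Label Models.** Under conditional independence, accuracies can be recovered by spectral or triplet methods (Parisi et al., 2014; Bonald and Combes, 2017). Ratner et al. (2019) and Fu et al. (2020) allow a known dependency graph. Parisi et al. leave the effect of approximate independence as a question. The closest work is Chen et al. (2021), from which we take the model, the loss, the estimators and the data value ratio. Their upper bound $O(d/m)$ and lower bound $\Omega(d^2/m^3)$ concern one estimator on graphs of disjoint edges.

**Unknown Dependencies.** Jaffe et al. (2016) recover latent groups of classifiers, and Varma et al. (2019) recover sparse graphs. Rühling Cachay et al. (2021) bound the effect of a wrong structure by $\ell_1$ norms of parameters. Balasubramanian et al. (2026) use Curie–Weiss models to show that aggregation based on independence can be suboptimal even when the marginals are correct. We know of no earlier minimax result for the standing bias.

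**Tools From Other Fields.** Approximate factor models assume that the noise covariance is bounded, and deduce that loadings can be recovered in high dimension (Chamberlain and Rothschild, 1983). Our range $n\ll m^2$ parallels a condition of Bai (2003). In our setting the covariance bound follows from the model, by correlation inequalities (Griffiths, Hurst and Sherman, 1970; Lebowitz, 1974; Ellis and Monroe, 1975). The factor $1/e$ in Theorem 1 comes from the same calculation as the capacity of the Poisson channel (Davis, 1980).

## 3 Background and Problem Setting

**Theoretical model.** The label $Y$ and the sources $\lambda_1,\dots,\lambda_m$ take values in $\{\pm1\}$, with
$$\Pr(Y,\lambda)\propto\exp\Big(\theta_YY+\sum_i\theta_i\lambda_iY+\sum_{i<j}\theta_{ij}\lambda_i\lambda_j\Big).$$
For $\gamma\in(0,1]$, let $\mathcal F(m,\gamma)$ be the class of models with all $\theta_i\ge\gamma$ and all $\theta_{ij}\ge0$. Let $d$ be the number of nonzero $\theta_{ij}$. The theorems assume $m\ge3$.

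The vector $z=Y\lambda$ is independent of $Y$. It follows an Ising model with fields $\theta_i$ and couplings $\theta_{ij}$. Write
$$a=\mathbb E z,\qquad \Sigma=\operatorname{Cov}(z),\qquad M=\mathbb E\lambda\lambda^\top=aa^\top+\Sigma .$$
Source $i$ has *accuracy* $a_i$ and *error rate* $(1-a_i)/2$. The *agreement matrix* $M$ is observable.

**Evaluating the model.** Let $\mathrm{KL}(r\|q)$ be the divergence between Bernoulli laws, in nats. The parameter estimation error of an estimate $\tilde a$ is
$$L(a,\tilde a)=\sum_i\ell(a_i,\tilde a_i),\qquad \ell(a,b)=\mathrm{KL}\Big(\frac{1-a}2\,\Big\|\,\frac{1-b}2\Big).$$
Chen et al. infer labels with the score $\Pr(Y)\prod_i\frac{1+\tilde a_i\lambda_iY}{2}\big/\Pr(\lambda)$. As their bounds do, we set aside sampling noise in the denominator. Expanding the logarithm shows that the excess cross-entropy of this score is $\mathcal B_I+L(a,\tilde a)$. The *inference bias* $\mathcal B_I$ is the KL divergence from the law of $z$ to the product of its marginals.

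**Corrections.** A correction is any map $g$ from agreement matrices to $[-1,1]^m$. The standing bias that survives every correction is
$$\mathcal B^*(m,\gamma)=\inf_g\ \sup_{\mathcal F(m,\gamma)}L\big(a,g(M)\big).$$
With balanced classes, the odd moments of $\lambda$ vanish, so $M$ determines the joint law of every three sources. Our lower bounds then apply to all methods that use moments of order at most three.

**Learning parameters.** Let $\hat M$ be the empirical agreement matrix of $n$ points. The triplet estimates are
$$t_i^{jk}=\min\Big\{1,\sqrt{|\hat M_{ij}\hat M_{ik}/\hat M_{jk}|}\Big\},$$
with $t_i^{jk}=1$ if $\hat M_{jk}=0$. To estimate $a_i$, one takes their mean or median over distinct $j,k\ne i$, or a single uniformly random triplet. The labeled estimator is $\hat a_i=\hat{\mathbb E}z_i$.

## 4 Theoretical Results

We first state the constraint that nonnegativity places on $\Sigma$. We then give the minimax law and analyze the triplet estimators. Proofs are in the supplement.

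### 4.1 A Budget for Misspecification

Let $\phi(a)=(1-a^2)\operatorname{artanh}a$, with $\phi(1)=0$.

**Proposition 1.** *If all $\theta_i,\theta_{ij}\ge0$, then $\Sigma_{ij}\ge0$, $a_i\ge\tanh\theta_i$, and $\sum_j\theta_j\Sigma_{ij}\le\phi(a_i)$. In particular, every model in $\mathcal F(m,\gamma)$ satisfies*
$$\sum_{j}\Sigma_{ij}\le\frac{\phi(a_i)}\gamma\le\frac{a_i}{\gamma}.$$

Thus each source has a fixed budget of covariance, however many edges it has. The bound $a_i/\gamma$ is a classical consequence of the Griffiths–Hurst–Sherman inequality. We need the sharper form, which vanishes as $a_i\to1$. It follows from the method of Ellis and Monroe, and we claim no novelty for it.

### 4.2 The Minimax Standing Bias

**Theorem 1.** *Up to absolute constant factors, for all $m\ge3$ and $\gamma\in(0,1]$,*
$$\mathcal B^*(m,\gamma)\asymp\min\Big\{m,\ \frac{\log(2+m\gamma^2)}{\gamma(1+m\gamma^2)}\Big\}.$$
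*Moreover, as $\gamma\to0$ and $m\gamma^2\to\infty$,*
$$\mathcal B^*(m,\gamma)=(1+o(1))\,\frac{\log(m\gamma^2)}{32e\,m\gamma^3}.$$

There are three regimes.

- For $m\le1/\gamma$, the bias is of order $m$. In the worst case, agreement rates are little better than guessing.
- For $1/\gamma\le m\le1/\gamma^2$, the bias stays at order $1/\gamma$, although it is summed over more and more sources.
- Beyond $m=1/\gamma^2$, the bias falls. For fixed $\gamma$ it is $\Theta(\log m/m)$.

Outside a low-signal case, our correction finds the range of error rates for each source that are compatible with $M$. It returns the point a fraction $1/e$ of the way up this range. It uses $\gamma$, and we do not address its computational cost. The median correction is far from optimal on this class: for $m\ge4$, its worst-case bias is $\Omega(\min\{m,\gamma^{-2}\})$, which does not vanish with $m$ (Section A.3).

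**The role of the assumptions.** Our condition $\theta_i\ge\gamma$ is stronger than the lower bound on accuracies used by Chen et al. On general graphs the latter is not enough. Lemma 3 gives two models with positive fields and the same $M$, one with all accuracies $0.5$ and one with all accuracies $0.9$.

The restriction to low-order moments also matters. Let $Z(\theta)$ be the partition function of $z$, as a function of the fields. Integrating $a_i\ge\tanh\theta_i$ along the segment from $\theta-\gamma\mathbf 1$ to $\theta$ gives
$$\Pr\Big(\sum_iz_i\le0\Big)\le \frac{Z(\theta-\gamma\mathbf 1)}{Z(\theta)}\le(\cosh\gamma)^{-m}.$$
So agreement with the majority vote determines each accuracy up to an exponentially small error. Theorem 1 measures what is lost by reducing unlabeled data to agreement rates.

### 4.3 Scaling for Triplet Estimators

The constants of Chen et al. require accuracies bounded away from one, and we now assume this too. Fix $a_{\max}\in[0.96,1)$ and consider the models in $\mathcal F(m,\gamma)$ with all $a_i\le a_{\max}$. To keep the loss finite, clip all final estimates, labeled or not, to $[-\bar a,\bar a]$, where $\bar a=(1+a_{\max})/2$. In Theorems 2 and 3, the constants $c,C>0$ depend only on $\gamma$ and $a_{\max}$.

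**Theorem 2.** *On every dependency graph, the mean and the median of triplets satisfy*
$$\mathbb E L(a,\tilde a)\le C\Big(\frac mn+\frac1m\min\Big\{\frac dm,\ 1,\ \mathcal B_I\Big\}\Big).$$
*A single random triplet satisfies $\mathbb EL\le C(m/n+\min\{d/m,1\})$. Conversely, every correction has standing bias at least $c/m$ on some model in this class with $\mathcal B_I\le C$.*

With unlimited data, the labeled approach has excess error $\mathcal B_I$, and the mean or median of triplets has excess error at most $(1+C/m)\mathcal B_I$. Almost all of the cost of misspecification is therefore paid at inference. Comparing the two theorems also shows that the logarithm in Theorem 1 is caused by nearly perfect sources.

## 5 Application: The Value of Labeled Data

Let $R_L(n)$ and $R_U(n)$ be the values of $\mathbb EL$ for $n$ labeled and $n$ unlabeled points. The data value ratio is
$$V(n)=n/f(n),\qquad f(n)=\min\{n'\ge1:R_L(n')\le R_U(n)\}.$$
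Chen et al. approximate $V$ by comparing upper bounds, and obtain an expression that grows linearly in $d$ and $n$. We bound $V$ itself.

**Theorem 3.** *In the setting of Section 4.3:*

1. *For the mean or the median of triplets, $V(n)\le C(1+n/m^2)$ in every model. In some model, $V(n)\ge cn/m^2$ for all $n\ge Cm^2$.*
2. *For the mean of triplets, $V(n)\to1$ uniformly over all models as $n\to\infty$ and $n/m^2\to0$.*

## 6 Conclusion

We determined how much standing bias survives every correction based on agreement rates, for arbitrary nonnegative dependencies. The worst case is governed by the number of sources and their direct couplings to the label. The leading constant for fixed $\gamma$, and the constant on the plateau, remain open.

# Supplementary Materials

## A Proofs

Lemmas 1–4 are stated and proved in Section B.

### A.1 Proof of Proposition 1

The bound $\Sigma_{ij}\ge0$ is Griffiths' second inequality (Kelly and Sherman, 1968).

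We next compare two Ising models with the same nonnegative couplings, and with fields satisfying $|h'_j|\le h_j$ for all $j$. We claim that
$$\operatorname{Cov}_h(z_j,z_k)\le\operatorname{Cov}_{h'}(z_j,z_k)\quad\text{for all }j,k.\tag{1}$$
Draw $\sigma,\tau$ from the first model and $\sigma',\tau'$ from the second, all independently. At each site, make the orthogonal change of variables
$$(v^1,v^2,v^3,v^4)=\tfrac12(\sigma+\tau+\sigma'+\tau',\ \sigma+\tau-\sigma'-\tau',\ \sigma-\tau+\sigma'-\tau',\ -\sigma+\tau+\sigma'-\tau').$$
The joint log-weight becomes
$$\sum_{j<k}\theta_{jk}\langle v_j,v_k\rangle+\sum_j\big[(h_j+h_j')v_j^1+(h_j-h_j')v_j^2\big],$$
a polynomial with nonnegative coefficients.

The sixteen values of $v_j$ are the eight signed coordinate vectors of length $2$, and the group of eight sign vectors with product $+1$. Every monomial has a nonnegative sum over the first set. Over the second set, a monomial is a group character, so its sum is $0$ or $8$. Expanding the exponential now shows that every monomial in the $v$'s has nonnegative expectation. The right side of (1) minus the left side equals $\mathbb E[v_j^3v_k^4+v_j^4v_k^3]$, which proves (1).

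Now multiply all fields by $s\ge0$, and let
$$F(s)=\operatorname{artanh}a_i(s)=s\theta_i+\tfrac12\log\frac{Z_+(s)}{Z_-(s)}.$$
Here $Z_\pm$ is the partition function of the other sites with fields $s\theta_j\pm\theta_{ij}$. By (1),
$$F''(s)=\tfrac12\sum_{j,k\ne i}\theta_j\theta_k\big(\operatorname{Cov}_+(z_j,z_k)-\operatorname{Cov}_-(z_j,z_k)\big)\le0.$$
Since $F(0)=0$, concavity gives $F'(1)\le F(1)$. This is the inequality $\sum_j\theta_j\Sigma_{ij}\le\phi(a_i)$. Keeping only the term $j=i$ gives $\theta_i\le\operatorname{artanh}a_i$.

Finally, for $b\in[0,1]$ and $r=(1-b)/2$,
$$\phi(b)\le b\sqrt{1-b^2}\le b\min\{1,2\sqrt r\},\qquad \phi(b)\le2r\log(1/r).\tag{2}$$
The first bound is $h\le\sinh h$ with $b=\tanh h$. The last follows from $\phi(b)=2r(1-r)\log\frac{1-r}r$. ∎

### A.2 Proof of Theorem 1: Upper Bounds

Write $K=m\gamma^2$ and fix an agreement matrix $M$ arising in $\mathcal F(m,\gamma)$. Let $\mathcal A$ be the closure of the set of accuracy vectors of models in $\mathcal F(m,\gamma)$ with this matrix. By Proposition 1 and continuity, every $b\in\mathcal A$ has $b_i\ge\tanh\gamma\ge3\gamma/4$, and
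$$M\ge bb^\top\text{ entrywise},\qquad 1-b_i^2\le\chi_i(b):=(M\mathbf 1)_i-b_i\|b\|_1\le\frac{\phi(b_i)}\gamma.\tag{3}$$
In this proof, $a$ and $a'$ denote a minimizer and a maximizer of $\|\cdot\|_1$ on $\mathcal A$. Put
$$A=\|a\|_1,\qquad \|a'\|_1=(1+x)A,\qquad \eta=\frac1{\gamma A}\le\frac4{3K}.$$

**Step 1: the ambiguity in total accuracy.** Summing the definition of $\chi_i$ over $i$ gives
$$(2x+x^2)A^2=\sum_i\chi_i(a)-\sum_i\chi_i(a')\le\frac A\gamma-\big(m-(1+x)A\big).\tag{4}$$
The last bracket is nonnegative, so $x\le\eta/2$.

If $\eta>1$, set $g(M)=0$. Since $\ell(b_i,0)\le b_i^2$, the loss is at most $(1+x)A\le\min\{m,2/\gamma\}$. Here $K<4/3$, so this is the claimed order.

From now on assume $\eta\le1$. Then $1+x\le2$, and (4) gives
$$x\le\frac12\Big(\frac{1/\gamma+2}{A}-\frac m{A^2}\Big)\le\frac{(1+2\gamma)^2}{8K}.\tag{5}$$

**Step 2: the correction.** Let $l_i$ and $u_i$ be the smallest and largest values of $(1-b_i)/2$ on $\mathcal A$, and put $\Delta_i=u_i-l_i$. Note that $0<u_i\le1/2$. Define $g_i(M)=1-2(l_i+\Delta_i/e)$. By Lemma 1, every $b\in\mathcal A$ satisfies
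$$L(b,g(M))\le\frac1e\sum_i\frac{\Delta_i^2}{u_i}+\sum_i\Delta_i^2.\tag{6}$$

Comparing the expressions for $(M\mathbf 1)_i$ that (3) gives for $a$ and for $b$, we get
$$\frac{\|b\|_1}{A}\,b_i\le a_i+\eta\phi(a_i),\qquad a_i\le(1+x)b_i+\eta\phi(b_i).\tag{7}$$
By (2), the first inequality gives $b_i-a_i\le2\eta a_i\sqrt{u_i}$. When $b_i\le a_i$, the second gives $a_i-b_i\le xa_i+2\eta a_i\sqrt{u_i}$. Hence
$$\Delta_i\le a_i\big(x/2+2\eta\sqrt{u_i}\big).\tag{8}$$
In particular, $\Delta_i\le2\eta a_i$ and $\sum_i\Delta_i^2\le4\eta^2A=4\eta/\gamma$.

**Step 3: ordinary sources.** Fix $\delta\in(0,1/8]$, and let $H=\{i:\eta\sqrt{u_i}\le\delta x\}$. For $i\notin H$, (8) gives $\Delta_i\le\eta a_i\sqrt{u_i}/\delta$. Therefore
$$\sum_{i\notin H}\frac{\Delta_i^2}{u_i}\le\frac{\eta^2A}{\delta^2}=\frac{\eta}{\delta^2\gamma}.$$

**Step 4: nearly perfect sources.** Suppose $H$ is nonempty, so that $x>0$. For $i\in H$ we have $u_i\le\delta^2/4$, and hence $a_i'\ge1-\delta$. The first inequality in (7), with $b=a'$, gives
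$$a_i-a_i'\ge xa_i'-2\eta\sqrt{u_i}\ge(1-3\delta)x.$$
So raising the total accuracy lowers the accuracy of every source in $H$. Their mutual agreement is fixed, so they must become correlated. For $i,j\in H$,
$$M_{ij}-a_i'a_j'\ge a_ia_j-a_i'a_j'\ge2(1-\delta)(1-3\delta)x\ge2(1-4\delta)x.$$

Sum over $j\in H$ and apply (3). The error rate $(1-a_i')/2$ lies in $[x/4,u_i]$, so (2) gives
$$2(1-4\delta)x|H|\le\chi_i(a')\le\frac{2u_i\log(4/x)}{\gamma}.$$
Thus each $u_i$ is bounded below in proportion to $|H|$. Also $\Delta_i\le(1+4\delta)x/2$ by (8). The size of $H$ cancels, leaving
$$\sum_{i\in H}\frac{\Delta_i^2}{u_i}\le\frac{(1+4\delta)^2}{1-4\delta}\cdot\frac{x\log(4/x)}{4\gamma}.$$

**Step 5: conclusion.** Substituting into (6),
$$L(b,g(M))\le\frac{(1+4\delta)^2}{1-4\delta}\cdot\frac{x\log(4/x)}{4e\gamma}+\frac{\eta}{\delta^2\gamma}.\tag{9}$$
The function $x\log(4/x)$, extended by $0$ at $x=0$, is increasing on $[0,1]$.

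Take $\delta=1/8$ and use $2x\le\eta\le\min\{1,4/(3K)\}$. Then (9) is $O\big(\log(2+K)/(\gamma(1+K))\big)$. It is also $O(m)$, because $1/\gamma\le A\le m$.

If $\gamma\to0$ and $K\to\infty$, take $\delta=(\log K)^{-1/3}$ and use (5). Then (9) is at most $(1+o(1))\log K/(32e\gamma K)$, uniformly in $M$. ∎

### A.3 Proof of Theorem 1: Lower Bounds

**Two models with the same agreement rates.** Split the sources into a crowd of size $k\ge2$ and a group of size $N=m-k\ge1$. In both models, $\theta_Y=0$ and no edges join the crowd to the group.

Give the crowd fields $\gamma$ and a common coupling $J\in[0,1/(2k)]$. Write its accuracy as $a_0$ and its agreement as $a_0^2(1+s)$. By Lemma 2 and continuity in $J$, we can obtain any $s$ with
$$0<s\le\max\Big\{\frac1{1000K},\ \frac{1-12\gamma^2}{4(m+3)\gamma^2}\Big\}.$$
Suppose also that $s\le1$ and $2N\gamma\le\log(1/s)$. Define $\mu$ by $1-2\mu=(1+s)^{-1/2}$. Since $\mu\le s/4$, we have $(1-\mu)/\mu>1/s$, and so $\tanh(N\gamma)<1-2\mu$.

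For $\beta<1$ close enough to $1$, both of the following models lie in $\mathcal F(m,\gamma)$.

| | Crowd | Group |
|---|---|---|
| $P$ | accuracy $a_0$, agreement $a_0^2(1+s)$ | independent, accuracy $\beta$ |
| $P'$ | independent, accuracy $a_0\sqrt{1+s}$ | accuracy $\beta/\sqrt{1+s}$, agreement $\beta^2$ |

The group in $P'$ exists by Lemma 3. The agreements within each part match, and the agreement across the parts is $a_0\beta$ in both models. So $P$ and $P'$ have the same $M$.

**The loss on the group.** A correction reports the same error rate $q_i$ under both models. Its worst-case loss is at least its average loss, with weight $1-1/e$ on $P$ and weight $1/e$ on $P'$. For each source, this average is minimized when $q_i$ is the weighted mean of the two true error rates. The minimum is a difference of entropies, so it is continuous in these rates.

As $\beta\to1$, the two error rates of a group member tend to $0$ and $\mu$. In the notation of Lemma 1, $\mathrm{KL}\ge D$ and $D(0,\mu/e)=D(\mu,\mu/e)=\mu/e$. Hence
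$$\mathcal B^*(m,\gamma)\ge N\mu/e.\tag{10}$$

**The order.** Take $s=1/(1000(1+K))$ and
$$N=\min\{\lfloor m/2\rfloor,\lfloor\log(1/s)/(2\gamma)\rfloor\}\ge1.$$
Since $\mu\asymp s$, the right side of (10) is of order $\min\{m,\log(2+K)/\gamma\}/(1+K)$. For $K\le1$ this is the claimed order. For $K>1$ it is too, because $m\ge K/\gamma\ge\log(2+K)/(2\gamma)$.

**The constant.** Take $s=(1-12\gamma^2)/(4(m+3)\gamma^2)$ and $N=\lfloor\log(1/s)/(2\gamma)\rfloor$. As $\gamma\to0$ and $K\to\infty$,
$$\mu\sim\frac s4\sim\frac1{16K},\qquad N\sim\frac{\log K}{2\gamma}=o(m).$$
These choices are eventually admissible, and (10) gives $(1-o(1))\log K/(32e\gamma K)$. ∎

**The median correction.** Model $P$ alone needs no upper bound on $N\gamma$. Take $N=\lfloor m/4\rfloor$ and $s=1/(1000(1+K))$. For a group member, at least $9/16$ of the triplets use two crowd members, and these return $\beta/\sqrt{1+s}$ in the population. The median returns the same value. As $\beta\to1$, its loss on the group tends to $N\,\mathrm{KL}(0\|\mu)\ge N\mu$, which is of order $\min\{m,\gamma^{-2}\}$.

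### A.4 Proof of Theorem 2

Since $\partial_b\ell(a,b)=(b-a)/(1-b^2)$, on the clipping interval we have
$$\tfrac12(a-b)^2\le\ell(a,b)\le C(a-b)^2.\tag{11}$$

**Upper bounds.** Let $w_i=\sum_{j\ne i}\Sigma_{ij}$. By Proposition 1, $0\le w_i\le1/\gamma$. Also $w_i=0$ if source $i$ has no dependencies.

Both the mean and the median are within $2\operatorname{avg}_{j,k}|t_i^{jk}-a_i|$ of $a_i$, and clipping does not increase the error. Apply Lemma 4 with $v=a$, and use $\|\hat M_{ij}-a_ia_j\|_{L^2}\le n^{-1/2}+\Sigma_{ij}$. This gives
$$\|\tilde a_i-a_i\|_{L^2}\le C\Big(\frac1{\sqrt n}+\frac{w_i}m+\frac{\|w\|_1}{m^2}\Big).$$
Squaring and summing,
$$\mathbb EL\le C\Big(\frac mn+\frac\nu m\Big),\qquad\text{where }\ \nu:=\frac{\|w\|_2^2}m\le\frac{\min\{2d/m,1\}}{\gamma^2}.$$
For a random triplet, square before averaging and use $\Sigma_{ij}^2\le\Sigma_{ij}$. The result is $\mathbb EL\le C(m/n+\|w\|_1/m)$, which gives the stated bound.

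It remains to show that $\nu\le C\mathcal B_I$. Let
$$F=\sum_{i\ne j}\frac{w_i}m(z_i-a_i)(z_j-a_j).$$
Then $\mathbb EF=\nu$, and the coefficient matrix of $F$ has zero diagonal and squared Frobenius norm at most $\nu$. Under the product $Q$ of the marginals, the variables $z_i-a_i$ are independent, centered and bounded by $2$. For such quadratic forms, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives absolute constants $c_0,C_0$ with
$$\log\mathbb E_Qe^{tF}\le C_0t^2\nu\quad\text{whenever }|t|\sqrt\nu\le c_0.$$
Take $t=\gamma\min\{c_0,1/(2C_0)\}$. The variational formula for KL divergence gives $\mathcal B_I\ge t\nu-C_0t^2\nu\ge t\nu/2$.

**Lower bound.** Let $P_{\rm CW}$ be the model of Lemma 2 with $k=m$, and let $a_0$ be its accuracy. It has the same agreement matrix as the independent model with accuracy $\alpha=\sqrt{M_{12}}<0.96$, and
$$\alpha-a_0=\frac{\Sigma_{12}}{\alpha+a_0}\ge\frac1{500m}.\tag{12}$$
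By (11), every correction has loss at least $m(\alpha-a_0)^2/8\ge c/m$ on one of these two models. The independent model has $\mathcal B_I=0$. For $P_{\rm CW}$, the inference bias is at most the symmetrized divergence, which equals $\sum_{i<j}\theta_{ij}\Sigma_{ij}\le1/(4\gamma)$. ∎

### A.5 Proof of Theorem 3

We have $\operatorname{Var}\hat a_i=(1-a_i^2)/n$. Clipping shrinks $|\hat a_i-a_i|$ by at most a constant factor, because $\bar a>a_{\max}$. So (11) gives
$$cm/n\le R_L(n)\le Cm/n\quad\text{for all }n\ge1.\tag{13}$$

**Part 1.** By (13), $f(n)\ge cm/R_U(n)$, and Theorem 2 gives the upper bound.

Under $P_{\rm CW}$, Lemma 4 with $v=\alpha\mathbf 1$ gives $\|\tilde a_i-\alpha\|_{L^2}\le C/\sqrt n$. By (11) and (12), $R_U(n)\ge c/m$ once $n\ge Cm^2$. Then (13) gives $f(n)\le Cm^2$.

**Part 2.** We compare the labeled and unlabeled estimators on the same sample. Put $\xi_i=z_i/a_i-1$ and
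$$E_{ij}=\hat M_{ij}-a_ia_j=a_ia_j\hat{\mathbb E}[\xi_i+\xi_j+\xi_i\xi_j].$$
The triplet map is bounded. It also has bounded second derivatives on a neighborhood of $(a_ia_j,a_ia_k,a_ja_k)$, with radius and bounds depending only on $\gamma$ and $a_{\max}$. Therefore, for every sample,
$$t_i^{jk}=\hat a_i+\frac{a_i}2\hat{\mathbb E}[\xi_i\xi_j+\xi_i\xi_k-\xi_j\xi_k]+O(E_{ij}^2+E_{ik}^2+E_{jk}^2).$$
Since $\|E_{ij}^2\|_{L^2}\le2\Sigma_{ij}+C/n$, the remainder averaged over $j,k$ has $L^2$ norm $O(1/m+1/n)$.

With $X_i=\sum_{j\ne i}\xi_j$, the average of the bracket is
$$U_i=\frac{2\xi_iX_i}{m-1}-\frac{X_i^2-\sum_{j\ne i}\xi_j^2}{(m-1)(m-2)}.$$
Proposition 1 gives $|\mathbb EU_i|\le C/m$ and $\mathbb EX_i^2\le Cm$. Also $|U_i|\le C(|X_i|+1)/m$, so $\mathbb EU_i^2\le C/m$. Thus $\|\hat{\mathbb E}U_i\|_{L^2}\le C(1/m+1/\sqrt{mn})$. The mean of triplets is therefore within $C(1/m+1/n)$ of $\hat a_i$ in $L^2$, and clipping both estimates preserves this bound.

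By (11) and the formula for $\partial_b\ell$, the map $b\mapsto\sqrt{\ell(a_i,b)}$ is $C$-Lipschitz on the clipping interval. Minkowski's inequality gives
$$\big|\sqrt{R_U(n)}-\sqrt{R_L(n)}\big|\le C\sqrt m\,(1/m+1/n)=o\big(\sqrt{m/n}\big).$$

The labeled loss for source $i$ equals $(\hat a_i-a_i)^2/(2(1-a_i^2))+O(|\hat a_i-a_i|^3)$. Hence $R_L(n')=(1+O(n'^{-1/2}))\,m/(2n')$ for all $n'$, and $R_U(n)=(1+o(1))\,m/(2n)$.

Part 1 shows that $f(n)\to\infty$. So $R_L(f(n))\le R_U(n)$ forces $f(n)\ge(1-o(1))n$. Conversely, for each fixed $\delta>0$ we eventually have $R_L(\lceil(1+\delta)n\rceil)\le R_U(n)$. All these estimates are uniform over the class, so $V(n)\to1$ uniformly. ∎

## B Auxiliary Lemmas

**Lemma 1** (Center of an interval). *Let $0\le l\le r\le u\le1/2$ with $u>0$. Put $\Delta=u-l$ and $q=l+\Delta/e$. Then $\mathrm{KL}(r\|q)\le\Delta^2/(eu)+\Delta^2$.*

*Proof.* We have $\mathrm{KL}(r\|q)=D(r,q)+D(1-r,1-q)$, where
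$$D(r,q)=r\log\frac rq-r+q=(r-q)^2\int_0^1\frac{1-t}{q+t(r-q)}\,dt.$$
The second term is at most $\Delta^2$, since both of its arguments are at least $1/2$.

Write $r=l+\Delta y$. For every $y'\in[0,1]$ we have $l+\Delta y'\ge uy'$, so the integral formula gives $D(r,q)\le(\Delta^2/u)D(y,1/e)$. The convex function $D(\cdot,1/e)$ equals $1/e$ at both $0$ and $1$, so it is at most $1/e$ between them. ∎

**Lemma 2** (A weakly dependent crowd). *Take $k\ge2$ sources with $\theta_i=\gamma\le1$ and $\theta_{ij}=1/(2k)$. Their common accuracy $a_0$, agreement $M_{12}$ and covariance $\Sigma_{12}$ satisfy*
$$a_0\le2\gamma,\qquad M_{12}\le0.91,\qquad \Sigma_{12}\ge\max\Big\{\frac1{250k},\ \frac{1-12\gamma^2}{k+3}\Big\}.$$

*Proof.* Given the other coordinates, the field on $z_1$ has absolute value at most $3/2$. So $M_{12}\le\tanh(3/2)<0.91$.

Write the interaction as a Gaussian integral. The $z_i$ are then independent with mean $\tanh h$, given a variable $h$ with density proportional to $e^{-W(h)}$, where
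$$W(h)=k\big((h-\gamma)^2-\log\cosh h\big).$$
For $h\ge0$, the density at $h$ is at least the density at $-h$. Hence $a_0=\mathbb E\tanh h\le\mathbb Eh$. The identity $\mathbb EW'=0$ gives $\mathbb Eh=\gamma+a_0/2$, and so $a_0\le2\gamma$.

Integration by parts gives
$$\mathbb E[W'\tanh h]=1-M_{12},\qquad \mathbb E[W'^2]=\mathbb EW''=k(1+M_{12}).$$
By Cauchy–Schwarz,
$$\Sigma_{12}=\operatorname{Var}(\tanh h)\ge\frac{(1-M_{12})^2}{k(1+M_{12})}\ge\max\Big\{\frac1{250k},\ \frac{1-3M_{12}}k\Big\}.$$
Substituting $M_{12}\le4\gamma^2+\Sigma_{12}$ into the last expression finishes the proof. ∎

**Lemma 3** (Agreement without accuracy). *If $\tanh(N\gamma)\le b<\beta<1$, then some model in $\mathcal F(N,\gamma)$ has all accuracies equal to $b$ and all pairwise agreements equal to $\beta^2$.*

*Proof.* The case $N=1$ is immediate. For $N\ge2$, use a common field $t\ge0$ and a common coupling $J\ge0$. The accuracy is smooth, has positive derivative in $t$, and runs from $0$ to $1$. So a continuous function $t(J)$ makes it equal to $b$.

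For $T=\sum_iz_i$, we have
$$\mathbb E\big[T\mid|T|\big]=|T|\tanh(t|T|)\le N\tanh(Nt).$$
Thus $b\le\tanh(Nt(J))$, which gives $t(J)\ge\gamma$.

The agreement is $b^2$ at $J=0$. It tends to $1$ as $J\to\infty$, because each nonconstant configuration has at most $e^{-2J}$ times the weight of the all-ones configuration. So it equals $\beta^2$ for some $J$. ∎

**Lemma 4** (Stability of a triplet). *For every $v\in[\tanh\gamma,1]^m$,*
$$|t_i^{jk}-v_i|\le\frac{|\hat M_{ij}-v_iv_j|+|\hat M_{ik}-v_iv_k|+|\hat M_{jk}-v_jv_k|}{\tanh^2\gamma}.$$

*Proof.* Let $G$ be the geometric mean of $|\hat M_{ij}|/v_j$ and $|\hat M_{ik}|/v_k$, and let $\rho=|\hat M_{jk}|/(v_jv_k)$. Since $G$ lies between those two numbers, it suffices to show that $t=t_i^{jk}$ satisfies
$$|t-v_i|\le|G-v_i|+|1-\rho|.$$
If $t<1$, then $G=t\sqrt\rho$, and so $|t-G|\le|1-\sqrt\rho|\le|1-\rho|$. If $t=1$, then $G\ge\sqrt\rho$, and so $1-v_i\le|1-\sqrt\rho|+G-v_i$. ∎
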